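# Gram eigenvalues concentrate at their own scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\lambda_d$ be the $d$-th eigenvalue of the Gram matrix of independent vectors in the unit ball of a Hilbert space. We show that its fluctuations are governed by $\lambda_d$ alone, with no dependence on the index, the dimension, the sample size or the larger eigenvalues. The variance is at most a universal multiple of the mean, and the multiple tends to the Poisson value $1$ as the mean grows. Corresponding tail bounds follow from a new general concentration inequality. For sums of positive matrices of norm at most $1$ and trace at most $r$, the worst ratio of variance to mean has order $\sqrt{1+\ln r}$.

*Key words:* Concentration inequalities, entropy method, Gram matrices, singular values

## 1. Introduction

Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product probability on $\mathbf\Omega=\Omega_1\times\dots\times\Omega_n$. Functions on these spaces are taken to be bounded and measurable, and $C$ denotes a universal constant which may change from line to line. The configuration $\mathbf x_{y,k}$ agrees with $\mathbf x$ except that its $k$-th coordinate is $y$. A function $F$ is called weakly self-bounded if

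$$DF(\mathbf x):=\sum_k\Big(F(\mathbf x)-\inf_yF(\mathbf x_{y,k})\Big)^2\le aF(\mathbf x).$$

The entropy method gives such functions Bernstein-type tails with variance factor $a\mathbb EF$ (Boucheron et al., 2003, 2009; Maurer, 2006). Maurer (2010) showed that $F$ can also inherit concentration from a weakly self-bounded function $G\ge F$ with $DF\le aG$. His application concerns the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of the Gram matrix $(\langle X_i,X_j\rangle)$ of independent vectors in the unit ball of a separable real Hilbert space. There $\lambda_d$ is dominated by $\lambda_1$, which leads to deviations of order $\sqrt{\mathbb E\lambda_1}$.

We ask whether $\lambda_d$ needs a dominating variable at all. The largest eigenvalue fluctuates no more than a Poisson variable with the same mean, by the inequality of Boucheron et al. (2000). Does $\lambda_d$ also fluctuate on the Poisson scale $\sqrt{\mathbb E\lambda_d}$, however many eigenvalues lie above it and however large they are?

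A bound on $D\lambda_d$ cannot settle this. If the sample contains equally many copies of each of $d$ orthonormal vectors, then replacing any vector by zero lowers $\lambda_d$ by one, so $D\lambda_d=d\lambda_d=d\lambda_1$. This example also shows that the estimate $D\lambda_d\le4\lambda_1$ in Maurer (2010, Proposition 11) fails for $d\ge5$; the test vector in its proof depends on $k$. Our results restore the tail bounds derived from that estimate, up to the values of the constants.

We replace $DF$ by a condition involving both ends of an increment. Let $\mathbb S_+$ be the cone of positive semidefinite $N\times N$ matrices, with pairing $\langle A,B\rangle=\operatorname{tr}AB$ and Schatten norms $\|\cdot\|_p$.

**Theorem 1.** *Let $F:\mathbf\Omega\to[0,\infty)$, $U,V:\mathbf\Omega\to\mathbb S_+$ and $Y_k:\Omega_k\to\mathbb S_+$. Let $2\le p<\infty$, $q=p/(p-1)$ and $a,b\ge0$. Suppose that for all $\mathbf x$, $k$ and $y\in\Omega_k$*

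*(i)* $F(\mathbf x)-F(\mathbf x_{y,k})\le\min\{1,\ \langle U(\mathbf x)+V(\mathbf x_{y,k}),Y_k(x_k)\rangle\}$,

*(ii)* $\sum_k\langle U(\mathbf x)+V(\mathbf x),Y_k(x_k)\rangle^2\le aF(\mathbf x)$,

*(iii)* $2\sqrt{p-1}\,\|V(\mathbf x)\|_q\,\|Y_k(y)\|_p\le b$.

*Then $\sqrt{\operatorname{Var}F}\le\sqrt{a\mathbb EF}+b$. For $u>0$, with probability at least $1-2e^{-u}$,*

$$|F-\mathbb EF|\le\Big(\sqrt{a\max\{F,\mathbb EF\}}+b\Big)\sqrt{2u}+\tfrac52u.$$

When $V=0$ the function is weakly self-bounded. The new term in (i) pairs $V$ with a coordinate that is absent from its argument. The usual tensorization of entropy turns such a term into the population quantity $\sum_k\int\langle V(\mathbf x),Y_k(y)\rangle^2d\mu_k(y)$, whereas (ii) involves only the sample.

For example, let $F$ be the smallest eigenvalue of $\sum_kX_kX_k^T$, where the $X_k$ lie in the unit ball of $\mathbb R^N$. Take $U=0$ and let $V$ project onto a corresponding eigenvector. Theorem 1 gives $\sqrt{\operatorname{Var}F}\le\sqrt{\mathbb EF}+2$. For $n\approx\frac12N\ln N$ uniformly chosen basis vectors, $F$ vanishes with high probability, while the population quantity is about $\frac12\ln N$.

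The proof decomposes the entropy along a filtration, in the spirit of Capitaine et al. (1997), and retains the conditional expectations of $V$. These form a martingale whose quadratic variation is controlled by uniform convexity, as in Pisier (1975). Martingales of gradients are also central to the work of Eldan and Gross (2022).

Theorem 1 leads to the following answer to our question. The vectors need not be identically distributed.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent with $\|X_k\|\le1$, let $1\le d\le n$ and put $m=\mathbb E\lambda_d$. Then*

$$\operatorname{Var}\lambda_d\le m+C\min\{m,m^{5/6}\}.$$

*For $0<\varepsilon\le1$ and $u>0$, with probability at least $1-2e^{-u}$,*

$$|\lambda_d-m|\le(1+\varepsilon)\sqrt{2u\min\{\lambda_d,m\}}+C(u+\varepsilon^{-2}).$$

Both leading constants are optimal for every $d$. Take $K$ deterministic copies of each of the basis vectors $e_1,\dots,e_{d-1}$, and $K$ further vectors equal to $e_d$ with probability $m/K$ and to zero otherwise. Then $\lambda_d$ is binomial and tends to a Poisson variable as $K\to\infty$. We do not know whether $\operatorname{Var}\lambda_d\le m$ holds with no error term.

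The bounded difference inequality gives deviations of order $\sqrt n$ (Shawe-Taylor et al., 2005). Convexity arguments, developed for matrices with independent entries, lose a power of $d$ (Alon et al., 2002; Meckes, 2004). Braun (2006) and Araya Valdivia (2018) obtain errors that scale with the eigenvalue. They address the different problem of approximating population eigenvalues, and their bounds involve the eigenfunctions and the tail of the population spectrum.

Theorem 2 provides confidence intervals that can be computed from the sample. If $\hat\lambda_d=\lambda_d/n$ is the $d$-th eigenvalue of the empirical covariance operator, then with probability at least $1-\delta$

$$|\hat\lambda_d-\mathbb E\hat\lambda_d|\le(1+\varepsilon)\sqrt{\frac{2\hat\lambda_d\ln(2/\delta)}n}+\frac{C(\ln(2/\delta)+\varepsilon^{-2})}n.$$

In terms of the singular values $\sigma_d=\sqrt{\lambda_d}$ of the data matrix, it also yields a band for the whole spectrum and an extension to unbounded vectors.

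**Corollary 3.** *(i) Under the conditions of Theorem 2, with probability at least $1-e^{-u}$, simultaneously for all $d$,*

$$\big|\sigma_d-\sqrt{\mathbb E\lambda_d}\big|\le C\sqrt{u+\ln(2+\mathbb E\lambda_d)}.$$

*(ii) For $s\ge1$, any independent vectors with finite $s$-th moments, and every $d$,*

$$\|\sigma_d-\mathbb E\sigma_d\|_{L^s}\le C\sqrt s\,\big\|\max_k\|X_k\|\big\|_{L^s}.$$

The Gram matrix has the same nonzero eigenvalues as $\sum_kX_kX_k^T$, so one might expect Theorem 2 to hold for all sums of independent positive contractions. It does not, and we can determine the order of the failure.

**Theorem 4.** *Let $Y_1,\dots,Y_n\in\mathbb S_+$ be independent, with operator norm at most $1$ and trace at most $r$, where $r\ge1$. Let $\lambda_d$ be the $d$-th eigenvalue of their sum, $m=\mathbb E\lambda_d$ and $\ell=\sqrt{1+\ln r}$. Then*

$$\operatorname{Var}\lambda_d\le C\min\{m+\ell^2,\ \ell m\},$$

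*and $|\lambda_d-m|\le C(\sqrt{u(m+\ell^2)}+u)$ with probability at least $1-2e^{-u}$. For each $r\ge4$ there is an example with $m\le\ell$ and $\operatorname{Var}\lambda_d\ge\ell^2/C$.*

## 2. Proofs

We begin with an entropy estimate and deduce Theorem 1. We then construct a smoothed eigenvalue that satisfies its hypotheses, from which the remaining results follow.

For $1<q\le2$, Ball et al. (1994) proved that all matrices $A,B$ satisfy

$$\Big\|\frac{A+B}2\Big\|_q^2+(q-1)\Big\|\frac{A-B}2\Big\|_q^2\le\frac{\|A\|_q^2+\|B\|_q^2}2.$$

Since $(q-1)^{-1}=p-1$, Jensen's inequality gives, for independent and identically distributed random matrices $A,B$,

$$\mathbb E\|A-B\|_q^2\le4(p-1)\big(\mathbb E\|A\|_q^2-\|\mathbb EA\|_q^2\big).\tag1$$

For $\beta\in\mathbb R$ let $\nu_\beta$ be the probability proportional to $e^{\beta F}\mu$, with expectation $\mathbb E_\beta$. Writing $KL$ for relative entropy, put

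$$E(\beta)=\mathbb E_\beta F,\qquad S(\beta)=KL(\nu_\beta,\mu)=\beta E(\beta)-\ln\mathbb Ee^{\beta F}.$$

Then $E'(\beta)=\operatorname{Var}_{\nu_\beta}F$ and $S'(\beta)=\beta E'(\beta)$.

**Lemma 5.** *Under the hypotheses of Theorem 1, for all $\beta\in\mathbb R$,*

$$S(\beta)\le\frac{\beta^2}2e^{5|\beta|}\Big(\sqrt{aE(\beta)}+b\Big)^2.$$

PROOF. Let $\beta\ne0$, and define $U_k=\mathbb E_\beta[U\mid x_1,\dots,x_k]$ and $V_k=\mathbb E_\beta[V\mid x_1,\dots,x_k]$. Fix $k$ and $x_1,\dots,x_{k-1}$, and display only the dependence on the $k$-th coordinate. For $z\in\Omega_k$ let $F_z$ be $F$ with $x_k=z$, regarded as a function of the later coordinates, and set

$$h(z)=\beta^{-1}\ln\mathbb Ee^{\beta F_z}.$$

By (i) we have $|F_z-F_y|\le1$, so the oscillation of $h$ is at most $1$.

Let $\pi_\gamma$ be the probability proportional to $e^{\gamma h}\mu_k$. The conditional law of $x_k$ under $\nu_\beta$ is $\pi_\beta$. For $\gamma$ between $0$ and $\beta$ we have $\pi_\gamma\le e^{|\beta|}\pi_\beta$, hence $\operatorname{Var}_{\pi_\gamma}h\le e^{|\beta|}\operatorname{Var}_{\pi_\beta}h$. Therefore

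$$KL(\pi_\beta,\mu_k)=\int_0^\beta\gamma\operatorname{Var}_{\pi_\gamma}h\,d\gamma\le\frac{\beta^2}2e^{|\beta|}\iint(h(z)-h(y))_+^2\,d\pi_\beta(z)\,d\pi_\beta(y).\tag2$$

For $0\le t\le1$ let $\eta_t$ be the law of the later coordinates with density proportional to $\exp(\beta(tF_z+(1-t)F_y))$ with respect to their product measure. Differentiating the logarithm of the normalizing constant gives

$$h(z)-h(y)=\int_0^1\!\!\int(F_z-F_y)\,d\eta_t\,dt.$$

Here $\eta_1$ and $\eta_0$ are the conditional laws under $\nu_\beta$ given $x_k=z$ and $x_k=y$. Also $\eta_t\le e^{2|\beta|}\eta_1$ and $\eta_t\le e^{2|\beta|}\eta_0$. Both pairings in (i) are nonnegative, so we may use the first comparison for $U$ and the second for $V$. This yields

$$\begin{aligned}e^{-2|\beta|}(h(z)-h(y))_+&\le\langle U_k(z)+V_k(y),Y_k(z)\rangle\\&\le\langle U_k(z)+V_k(z),Y_k(z)\rangle+\|V_k(y)-V_k(z)\|_q\|Y_k(z)\|_p.\end{aligned}\tag3$$

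Square each of the last two terms, integrate $z,y$ against $\pi_\beta$ and the earlier coordinates against $\nu_\beta$, and sum over $k$. For the first term the result is at most $aE(\beta)$, by conditional Jensen and (ii). For the second, (1) bounds it by

$$4(p-1)\sup_{k,z}\|Y_k(z)\|_p^2\ \sum_k\big(\mathbb E_\beta\|V_k\|_q^2-\mathbb E_\beta\|V_{k-1}\|_q^2\big)\le b^2,$$

since the sum telescopes. By the chain rule for relative entropy, $S(\beta)$ is the sum over $k$ of the $\nu_\beta$-averages of the left side of (2). The lemma now follows from (2), (3) and Minkowski's inequality. □

PROOF OF THEOREM 1. Dividing by $\beta^2$ in Lemma 5 and letting $\beta\to0$ gives the variance bound.

For the tails we may assume that $F$ is not almost surely constant. The function $v=\sqrt{2S}$ increases as $\beta$ moves away from zero, and $|E'|=(v/|\beta|)|v'|$ for $\beta\neq0$. Lemma 5 and the inequality $e^{-5|\beta|/2}\ge1-5|\beta|/2$ imply

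$$\frac v{|\beta|}\le\sqrt{aE}+b+\frac52v.$$

Since $E$ is monotone, integration gives

$$|E(\beta)-\mathbb EF|\le\Big(\sqrt{a\max\{E(\beta),\mathbb EF\}}+b\Big)v(\beta)+\frac54v(\beta)^2.$$

Let $J$ be the set of $t\ge0$ that satisfy the asserted deviation bound with $t$ in place of $F$, the value $\mathbb EF$ being fixed. This is a closed interval containing $\mathbb EF$, and we have shown that $E(\beta)\in J$ whenever $S(\beta)\le u$.

If $S(\beta)=u$ for some $\beta>0$, Markov's inequality gives

$$\Pr\{F>\max J\}\le e^{-\beta E(\beta)}\,\mathbb Ee^{\beta F}=e^{-u}.$$

Otherwise $\operatorname{ess\,sup}F=\lim_{\beta\to\infty}E(\beta)$ belongs to $J$, and this probability is zero. Negative $\beta$ gives $\Pr\{F<\min J\}\le e^{-u}$ in the same way. □

The next lemma bounds the total decrease of the eigenvalues in an interval. The interval must be enlarged, but only on one side, and the side depends on which of the two matrices we use. This is the reason for having both $U$ and $V$ in Theorem 1.

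**Lemma 6.** *Let $T,T'$ be symmetric matrices with decreasingly ordered eigenvalues $\lambda_j,\lambda_j'$, and suppose that $T'\ge T-Y$, where $0\le Y\le I$. Put $\Delta_j=(\lambda_j-\lambda_j')_+$. Then $\sum_j\Delta_j\le\operatorname{tr}Y$. For every compact interval $J$ and $L>1$, with $\theta=L/(L-1)$,*

$$\sum_{j:\lambda_j\in J}\Delta_j\le\theta\,\langle1_{J+[0,L]}(T),Y\rangle,\qquad\sum_{j:\lambda_j'\in J}\Delta_j\le\theta\,\langle1_{J-[0,L]}(T'),Y\rangle.$$

PROOF. By Weyl's monotonicity theorem $\Delta_j\le\lambda_j-\lambda_j(T-Y)$. Summing proves the first claim.

Let $c=\max J$, $P=1_{J+[0,L]}(T)$, $Q=1_{(c+L,\infty)}(T)$ and $l=\operatorname{rank}Q$. Let $z$ be in the range of $P+Q$. Since $1/\theta+1/L=1$, we have $\langle Yz,z\rangle\le\theta\langle YPz,Pz\rangle+L\|Qz\|^2$. Hence

$$\langle T'z,z\rangle\ge\langle(T-\theta Y)Pz,Pz\rangle+c\|Qz\|^2.\tag4$$

Let $\alpha_1\ge\alpha_2\ge\dots$ be the eigenvalues of the compression of $T-\theta Y$ to the range of $P$. Then

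$$\alpha_i\le\lambda_{l+i},\qquad\sum_i(\lambda_{l+i}-\alpha_i)=\theta\langle P,Y\rangle.$$

If $\lambda_{l+i}\in J$, then $\alpha_i\le c$. By (4), $\langle T'z,z\rangle\ge\alpha_i\|z\|^2$ on the space spanned by the range of $Q$ and the first $i$ eigenvectors of the compression. This space has dimension $l+i$, so $\lambda'_{l+i}\ge\alpha_i$ and $\Delta_{l+i}\le\lambda_{l+i}-\alpha_i$. Summation gives the bound involving $T$. The other bound follows on replacing $(T,T',J)$ by $(-T',-T,-J)$. □

We now smooth $\lambda_d$ by treating it as a quantile of the spectrum and using a kernel-smoothed distribution function, as in Nadaraya (1964).

**Proposition 7.** *Let each $\Omega_k$ be the set of matrices in $\mathbb S_+$ with norm at most $1$ and trace at most $r$, and let $Y_k$ be the identity map. Let $\lambda_d(\mathbf x)$ be the $d$-th eigenvalue of $T(\mathbf x)=\sum_kx_k$. For every $L\ge8$ there is a function $F$ with*

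$$\lambda_d\le F\le\lambda_d+6L^2$$

*that satisfies the hypotheses of Theorem 1*

*(A) with $a=25$ and $b=13\sqrt{1+\ln r}$, for any $r\ge1$;*

*(B) with $a=\rho^2$ and $b=2\rho$, where $\rho=1+5/L$, if $r=1$.*

PROOF. Put $w=L^2$ and $\theta=L/(L-1)$, and define

$$\varphi_1(t)=\Big(1-\frac{|t+w|}{2w}\Big)_+,\quad\varphi_2(t)=\varphi_1(-t),\quad\varphi=\varphi_1+\varphi_2,\quad f(t)=\frac1{4w}\int_{-\infty}^t\varphi.$$

The trapezoid $\varphi$ equals $1$ on $[-w,w]$, is at least $1/2$ on $[-2w,2w]$, and vanishes outside $(-3w,3w)$. The function $f$ rises from $0$ to $1$. It is convex on $(-\infty,w]$ and concave on $[-w,\infty)$.

Define $g=g(\mathbf x)$ by

$$\sum_jf(\lambda_j-g)=d-\tfrac12.\tag5$$

The left side decreases continuously from $N$ to $0$ as $g$ increases, and does so strictly wherever its value is not an integer. Thus $g$ exists and is unique. The left side is at least $d$ if $g\le\lambda_d-3w$ and at most $d-1$ if $g\ge\lambda_d+3w$. So $F=g+3w$ lies between $\lambda_d$ and $\lambda_d+6w$. Changing one coordinate moves every eigenvalue, and therefore $F$, by at most $1$.

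*The increment.* Fix $\mathbf x,k,y$, write $Y=x_k$, and mark quantities at $\mathbf x_{y,k}$ with a prime. Then $T'\ge T-Y$. To verify (i) we may assume that $\delta=g-g'>0$. Put $s_j=\lambda_j-g$ and $s_j'=\lambda_j'-g'$, so that $|s_j-s_j'|\le2$, and set

$$\omega_j=\begin{cases}\varphi(s_j)&\text{if }s_j\le0,\\ \varphi(s_j')&\text{if }s_j>0,\end{cases}\qquad W=\sum_j\omega_j.$$

Convexity in the first case and concavity in the second give

$$4w\big(f(s_j)-f(s_j')\big)\le\omega_j(s_j-s_j')\le\omega_j(\Delta_j-\delta).$$

The left sides sum to zero by (5), so

$$\delta W\le\sum_j\omega_j\Delta_j.\tag6$$

Moreover $W>0$. Otherwise all the left sides would vanish, giving $f(s_j)=f(s_j')\in\{0,1\}$ for every $j$, contrary to (5).

For $c\ge0$ write $\varphi_1^{[c]}(t)=\max_{[t-c,t]}\varphi_1$ and $\varphi_2^{[c]}(t)=\max_{[t,t+c]}\varphi_2$. If $s_j\le0$, then $\varphi_2(s_j)\le\varphi_2(s_j'+2)$, because $\varphi_2$ is nondecreasing up to $w$. Similarly, if $s_j>0$, then $\varphi_1(s_j')\le\varphi_1(s_j-2)$. In both cases

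$$\omega_j\le\varphi_1^{[2]}(s_j)+\varphi_2^{[2]}(s_j').$$

Insert this in (6). The sets $\{\varphi_i^{[2]}\ge t\}$, $0<t\le1$, are compact intervals. Apply Lemma 6 to their translates by $g$ and $g'$ respectively, and integrate over $t$. With $\psi_i=\varphi_i^{[L+2]}$ we obtain

$$\delta W\le\theta\,\big\langle\psi_1(T-g)+\psi_2(T'-g'),Y\big\rangle.\tag7$$

The difference $\psi_i-\varphi_i$ is at most $(L+2)/(2w)$ and vanishes outside $[-2w,2w]$. Consequently

$$\psi_1+\psi_2\le\Big(1+\frac{2(L+2)}w\Big)\varphi.\tag8$$

In particular, both matrices $\psi_i(T-g)$ are supported on eigenvectors of $T$ with eigenvalue at most $F$. It remains to bound $W$ from below.

*Case (A).* We claim that $2\omega_j\ge\max\{\psi_1(s_j),\psi_2(s_j')\}$. Suppose that $s_j\le0$. Then $\omega_j\ge\psi_1(s_j)$. If $\psi_2(s_j')>0$, then $s_j\ge-w-L-4\ge-2w$, so $\omega_j\ge1/2\ge\psi_2(s_j')/2$. For $s_j>0$ we have $\omega_j\ge\psi_2(s_j')$, and $\psi_1(s_j)>0$ forces $-2\le s_j'\le2w$, so again $\omega_j\ge1/2$. This proves the claim.

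By (7), condition (i) therefore holds with

$$U=\frac{2\theta\,\psi_1(T-g)}{\operatorname{tr}\psi_1(T-g)},\qquad V=\frac{2\theta\,\psi_2(T-g)}{\operatorname{tr}\psi_2(T-g)},$$

where $0/0=0$. The matrix $R=U+V$ has trace at most $4\theta<5$, so

$$\sum_k\langle R,x_k\rangle^2\le5\langle R,T\rangle\le25F.$$

For $p=2+\ln r$ we have $\|x_k\|_p\le r^{1/p}\le e$ and $\|V\|_q\le\operatorname{tr}V\le16/7$. This gives (iii) with the stated $b$.

*Case (B).* Put $\Gamma=\sum_j\varphi(s_j)^2$. On the sloping parts of the trapezoid $\varphi^2=4\min\{f,1-f\}$, and on its top $\varphi^2=1$. Since the sum in (5) is at distance $1/2$ from the integers,

$$\Gamma\ge2\sum_j\min\{f(s_j),1-f(s_j)\}\ge1.$$

Next, $|(\varphi^2)'|\le4f'$ and $0\le f'\le1/(4w)$. Using (5), the inequality $s_j-s_j'\le\Delta_j$, and $\sum_j\Delta_j\le\operatorname{tr}Y\le1$, we find

$$\sum_j|\varphi(s_j)^2-\varphi(s_j')^2|\le4\sum_j|f(s_j)-f(s_j')|=8\sum_j\big(f(s_j)-f(s_j')\big)_+\le\frac2w.$$

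Each $\omega_j$ is either $\varphi(s_j)$ or $\varphi(s_j')$, so

$$W^2\ge\sum_j\omega_j^2\ge\max\{\Gamma,\Gamma'\}-\frac2w\ge\Big(1-\frac2w\Big)\max\{\Gamma,\Gamma'\}.$$

With $\kappa=\theta(1-2/w)^{-1/2}$, inequality (7) now gives (i) for

$$U=\kappa\,\Gamma^{-1/2}\psi_1(T-g),\qquad V=\kappa\,\Gamma^{-1/2}\psi_2(T-g).$$

Let $R=U+V$. By (8), for $L\ge8$,

$$\|V\|_2\le\|R\|_2\le\Big(1+\frac8{7L}\Big)\Big(1+\frac1{4L}\Big)\Big(1+\frac5{2L}\Big)\le\rho.$$

This is (iii) with $p=2$. Finally, Cauchy–Schwarz gives $\langle R,x_k\rangle^2\le\operatorname{tr}(x_k)\langle R^2,x_k\rangle$, whence

$$\sum_k\langle R,x_k\rangle^2\le\langle R^2,T\rangle\le\rho^2F.\qquad\square$$

PROOF OF THEOREMS 2 AND 4. For Theorem 2 it suffices to consider vectors in $\mathbb R^N$ with $N\ge n$. Indeed, project onto an increasing sequence of finite-dimensional subspaces with dense union. The Gram matrices converge and their eigenvalues are bounded by $n$, so the conclusions pass to the limit by dominated convergence and Fatou's lemma. We can thus take $Y_k=X_kX_k^T$ and $r=1$.

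Theorem 1 and Proposition 7 give

$$\sqrt{\operatorname{Var}\lambda_d}\le\sqrt{a(m+6L^2)}+b+3L^2.\tag9$$

Case (A) with $L=8$ yields $\operatorname{Var}\lambda_d\le C(m+\ell^2)$. This is at most $C\ell m$ when $m\ge\ell$.

Suppose that $m<\ell$. The martingale $M_k=\mathbb E[\lambda_d\mid Y_1,\dots,Y_k]$ is nonnegative and has increments bounded by $1$. It reaches $[\ell,\infty)$ with probability at most $m/\ell$, and its value on first doing so is at most $2\ell$. Conditionally on the history at that time the summands are independent, some being constant. The bound just proved then shows that the conditional second moment of $\lambda_d$ is at most $C\ell^2$. If the martingale never reaches $[\ell,\infty)$, then $\lambda_d^2\le\ell\lambda_d$. Thus

$$\mathbb E\lambda_d^2\le\ell m+(m/\ell)\,C\ell^2\le C\ell m.$$

This proves the variance bound of Theorem 4, and that of Theorem 2 for $m\le1$. For $m>1$ use case (B) in (9) with $L=8m^{1/6}$. It gives $\sqrt{\operatorname{Var}\lambda_d}\le\sqrt m+Cm^{1/3}$, and squaring completes the variance bound.

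For the tails we may assume that $u\ge\ln2$. Let $M$ and $M_0$ be the larger and the smaller of $\lambda_d$ and $m$. By Theorem 1, with probability at least $1-2e^{-u}$ we have $M-M_0\le A\sqrt M+B$, where

$$A=\sqrt{2au},\qquad B=(L\sqrt{6a}+b)\sqrt{2u}+\tfrac52u+6L^2.$$

Solving this quadratic inequality and substituting back gives

$$\sqrt M\le\sqrt{M_0}+A+\sqrt B,\qquad M-M_0\le A\sqrt{M_0}+\tfrac32(A^2+B).\tag{10}$$

Case (B) with $L=8/\varepsilon$ proves the tail bound of Theorem 2. Case (A) with $L=8$ proves that of Theorem 4.

For the example, let $j=\lfloor\log_4r\rfloor$ and let $\xi_1,\dots,\xi_{2j}$ be independent and uniform on $\{0,1\}$. Index the coordinates by the $j$-element subsets $K$ of $\{1,\dots,2j\}$, and let $Y_k$ be diagonal with entries $\xi_k1_{\{k\in K\}}$. Its norm is at most $1$ and its trace is at most $4^j\le r$. The smallest eigenvalue of the sum is

$$\lambda=\min_K\sum_{k\in K}\xi_k=\Big(\sum_k\xi_k-j\Big)_+.$$

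By symmetry $\mathbb E\lambda^2=j/4$ and $\mathbb E\lambda\le\sqrt{j/8}\le\ell$. Hence $\operatorname{Var}\lambda\ge j/8\ge\ell^2/C$. □

PROOF OF COROLLARY 3. The first inequality in (10), in case (B) with $L=8$, says that

$$\Pr\Big\{\big|\sigma_d-\sqrt{\mathbb E\lambda_d}\big|>C\sqrt{1+u}\Big\}\le2e^{-u}.\tag{11}$$

For each integer $i\ge0$, the indices $d$ with $i\le\sqrt{\mathbb E\lambda_d}<i+1$ form an interval. If it is nonempty, apply (11) to its endpoints with $u+2\ln(2i+4)$ in place of $u$. The failure probabilities sum to at most $e^{-u}$, and monotonicity in $d$ controls the intermediate indices. This proves (i).

For (ii), take an independent copy $\mathbf X'$ of the sample $\mathbf X$, and exchange $X_k$ with $X_k'$ according to independent fair coins. The resulting pair $(\mathbf Z,\mathbf Z')$ has the law of $(\mathbf X,\mathbf X')$. Conditionally on $(\mathbf X,\mathbf X')$, the samples $\mathbf Z$ and $\mathbf Z'$ have the same law, and each consists of independent vectors of norm at most $H=\max_k\max\{\|X_k\|,\|X_k'\|\}$. Rescaling and integrating (11) bounds the conditional $L^s$ norm of $\sigma_d(\mathbf Z)-\sigma_d(\mathbf Z')$ by $C\sqrt s\,H$. By Jensen's inequality,

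$$\|\sigma_d-\mathbb E\sigma_d\|_{L^s}\le\|\sigma_d(\mathbf X)-\sigma_d(\mathbf X')\|_{L^s}\le C\sqrt s\,\|H\|_{L^s}\le2C\sqrt s\,\big\|\max_k\|X_k\|\big\|_{L^s}.\qquad\square$$
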